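# THREE CHAINED SWEEPS: THE EXACT DEPTH OF TENSORIZED TRANSFORMERS FOR WAVE PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensorized Transformers replace global attention by blocks that each act along one coordinate of a grid. One sweep of $d$ blocks connects all tokens, and deep stacks are universal, but neither fact says how many blocks a given partial differential equation (PDE) requires. We determine this number for acoustic waves in heterogeneous analytic media, in every dimension $d\ge2$ and at all times outside a discrete set. If the sequence of axes contains three complete sweeps, with consecutive sweeps sharing a block, then stable softmax Transformers of width $O(\log^2 n)$ reach any fixed accuracy on an $n^d$ grid. For every other sequence, stable networks of width $n^{o(1)}$, however nonlinear, are asymptotically no better than predicting zero. The least depth is therefore exactly $3d-2$. Parallel coupling of the axes saves no depth, whereas two blocks of full attention suffice. The lower bound rests on an analogue, for orthogonal projections, of the $L^p$-improving inequality for averages along curves.

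## 1 INTRODUCTION

Neural operators learn the map from the data of a PDE to its solution (Kovachki et al., 2023). On a grid with $n$ points per axis, **full attention** evaluates $n^{2d}$ interactions per block. **Factorized attention** evaluates $n^{d+1}$ by working along grid lines (Ho et al., 2019; Li et al., 2023). Some PDE models add the coordinate attentions in parallel (McCabe et al., 2024; Rautela et al., 2026). The **tensorized Transformer** of Anonymous (2026) composes them in sequence.

That work asks why factorization suits PDEs and how the axes should be coupled. It observes that the heat propagator factors into one sweep, proves universality at unrestricted width and depth, and hypothesizes an advantage over full attention at equal size. This leaves open which arrangements of blocks stay efficient as the solution acquires finer scales.

We answer this question for waves. Connecting all tokens turns out to be far from sufficient. In three dimensions, even two complete sweeps capture a vanishing fraction of the solution, while one further block gives any fixed accuracy. Our contributions are:

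- We characterize the sequences of axes for which stable networks of small width can propagate waves in a heterogeneous medium. The shortest have $3d-2$ blocks.
- We prove the lower bound for arbitrary nonlinear blocks, without complexity-theoretic assumptions, and attain it with softmax attention.
- We show that parallel coupling requires the same depth, and we separate full from tensorized attention at every depth from $2$ to $3d-3$.

## 2 PROBLEM SETUP

On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, consider

$$\partial_t^2v+Av=0,\qquad v(\cdot,0)=u,\qquad \partial_tv(\cdot,0)=0,\qquad A=-\nabla\cdot(c^2\nabla). \tag{1}$$

The solution operator at time $\tau$ is $\cos(\tau\sqrt A)$. We call the speed $c$ *admissible* if it is positive and real analytic, and no nonzero vector $w$ with a zero coordinate satisfies $w\cdot\nabla c\equiv0$. For $d=2$, the last condition says that $c$ depends on both coordinates. An example in any dimension is $c(y)=d+1+\sum_l\cos y_l$.

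Let $n$ be odd, $h=1/n$ and $N=n^d$. Let $\Lambda$ be the uniform grid with $N$ points, each of which is a token. Fix $0<\beta<\min c/(4\max c)$. The inputs form the space $H_n$ of real grid functions with frequencies $|k|<\beta n$. Since $\beta$ may be arbitrarily small, any fixed number of points per wavelength is allowed.

Let $P$ be the orthogonal projection onto these frequencies. Let $I:\mathbb C^\Lambda\to L^2(\mathbb T^d)$ be trigonometric interpolation, scaled to be an isometry. Put

$$U=e^{-\mathrm i\tau\sqrt A},\qquad U_n=I^*UIP,\qquad G_n=I^*\cos(\tau\sqrt A)IP=\operatorname{Re}U_n .$$

We draw $u$ uniformly from the sphere of radius $(\dim H_n)^{1/2}$ in $H_n$, so that $\mathbb E\,uu^\top=P$. The relative error of a model $\mathcal T$ is defined by

$$\operatorname{err}(\mathcal T)^2=\frac{\mathbb E|\mathcal T(u)-G_nu|^2}{\mathbb E|G_nu|^2},\qquad \mathbb E|G_nu|^2=\|G_n\|_F^2. \tag{2}$$

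The zero predictor has error $1$.

## 3 METHODS

We define the model class (Section 3.1) and then outline the construction and the obstruction (Section 3.2).

### 3.1 AXIAL NETWORKS

**Blocks.** A *block along axis $j$* is a $C^1$ map between real multichannel fields on $\Lambda$. Its output on each grid line parallel to axis $j$ depends only on its input on that line. The map may differ from line to line. An *axial network* is a composition $\mathcal T=\mathcal S_L\circ\cdots\circ\mathcal S_1$ of blocks, with one input channel and one output channel. Its *schedule* is the list of axes $(j_1,\dots,j_L)$.

The *width* $C$ is the largest number of channels. The *gain* $K\ge1$ bounds the operator norm of each block's Jacobian, at all states reached from inputs $u\in H_n$ with $|u|^2\le\dim H_n$. A family of networks is *stable* if $K=n^{o(1)}$.

A tensorized Transformer is an axial network whose blocks consist of multi-head softmax attention and a two-layer MLP, with residual connections and normalization. It has a pointwise lifting and readout and a learned positional embedding. Channels that do not depend on $u$ are regarded as part of the block. The lower bound therefore allows unlimited information about position and about $c$.

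**Chained schedules.** A segment of a schedule is *complete* if it contains all $d$ axes. A schedule is *chained* if there are $t_0<t_1$ such that

$$(j_1,\dots,j_{t_0}),\qquad (j_{t_0},\dots,j_{t_1}),\qquad (j_{t_1},\dots,j_L) \tag{3}$$

are all complete. This forces $L\ge3d-2$, and the cyclic schedule of that length is chained. Examples are XYXY and XYZXYZX.

**Example: layered media.** Suppose that $c$ depends only on $y_1$. Fourier transforms along axes $2,\dots,d$ reduce $G_n$ to a separate matrix on each line along axis $1$. Thus $G_n$ is exactly a network with $2d-1$ blocks, width $2$ and gain $1$. Some heterogeneity assumption is therefore needed for a threshold at $3d-2$.

### 3.2 WAVE PACKET ROUTING

Let $\chi=\chi_\tau$ be the time-$\tau$ flow of the Hamiltonian $c(y)|\eta|$, and write $(x,\xi)=\chi(y,\eta)$. The operator $U$ moves a wave packet centered at $\rho=(y,\eta)$ to one centered at $\chi(\rho)$. Our network uses the first segment in Eq. 3 to compute packet coefficients, the second to move them, and the third to reassemble the field.

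**Why three sweeps.** Every other schedule can be cut into three pieces that omit axes $i$, $l$ and $j$, respectively. The middle piece acts separately on $n$ hyperplanes. Each hyperplane reads a small subspace invariant under functions of $y_i$, and writes to a small subspace invariant under functions of $x_j$. In an admissible medium, the Poisson brackets of $y_i$ and $x_j\circ\chi$ generate every direction of phase space. We prove that $U$ then transfers almost no energy between two such subspaces.

## 4 APPROXIMATION THEORY

The supporting results used in this section are proved in Appendices B and C.

**Theorem 4.1** (Exact depth for wave propagation)**.** *Let $c$ be admissible. For all $\tau>0$ outside a locally finite subset of $\mathbb R$, every schedule, and every $\epsilon\in(0,1)$, the following statements hold.*

*(a) If the schedule is chained, then for all large $n$ there is a linear axial network with this schedule and $\operatorname{err}\le\epsilon$, whose width and gain are bounded independently of $n$. There is also a tensorized Transformer with this schedule, $\operatorname{err}\le\epsilon$, bounded gain, and embedding width $O(\log^2n)$.*

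*(b) If the schedule is not chained, there is $\theta>0$ such that, for all large $n$, every axial network with this schedule and $C,K\le n^\theta$ has $\operatorname{err}\ge1-\epsilon$.*

*Proof.* Lemma C.1 gives the exceptional times, the bound $\|G_n\|_F^2\gtrsim N$, and an open set $\Gamma_0$ of full measure in the relevant part of phase space. Each cutoff $a\in C_c^\infty(\Gamma_0)$ defines a localized propagator $V_a=V_aP$. By Eq. 8, we can fix $a$ so that for all large $n$,

$$\|U_n-V_a\|_F\le\tfrac\epsilon3\|G_n\|_F. \tag{4}$$

(a) We approximate $V_a$ by a matrix $V^R$ that is sparse in wave packets. Lemma C.3 implements $\operatorname{Re}V^R$ as a linear network of bounded width and gain. Lemma B.1 approximates that network by a Transformer $\widehat{\mathcal T}$. Then

$$\big(\mathbb E|\widehat{\mathcal T}(u)-G_nu|^2\big)^{1/2}\le\|U_n-V_a\|_F+\|V_a-V^R\|_F+\big(\mathbb E|\widehat{\mathcal T}(u)-\operatorname{Re}V^Ru|^2\big)^{1/2}.$$

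Eq. 4, Lemma C.2 with a large fixed $R$, and Lemma B.1 bound each term by $\frac\epsilon3\|G_n\|_F$. The first two terms alone bound the error of the linear network.

(b) Apply the divergence theorem on $H_n$ to the field $V_a^*\mathcal T(u)$, using $PV_a^*=V_a^*$. With our choice of radius, this gives

$$\mathbb E\langle V_au,\mathcal T(u)\rangle=\mathbb E_{\rm ball}\operatorname{tr}\big(V_a^*\,D\mathcal T(u)\big),$$

where the second average is over the solid ball. Each Jacobian $D\mathcal T(u)$ is a linear axial network with the same schedule, width at most $C$ and gain at most $K$. Lemma C.5 therefore gives $\gamma>0$ such that

$$|\mathbb E\langle V_au,\mathcal T(u)\rangle|\lesssim NK^LC\,(C/n)^{\gamma/2}. \tag{5}$$

This is $o(N)$ if $C,K\le n^\theta$ and $\theta(L+1+\gamma/2)<\gamma/2$.

Put $t^2=\mathbb E|\mathcal T(u)|^2$. Since $u$ and $\mathcal T(u)$ are real, $\langle G_nu,\mathcal T(u)\rangle=\operatorname{Re}\langle U_nu,\mathcal T(u)\rangle$. Eqs. 4 and 5 and Cauchy–Schwarz yield

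$$\mathbb E|\mathcal T(u)-G_nu|^2\ge\|G_n\|_F^2+t^2-\tfrac{2\epsilon}3t\|G_n\|_F-o(N)\ge\big(1-\tfrac{\epsilon^2}9-o(1)\big)\|G_n\|_F^2 .$$

The last factor exceeds $(1-\epsilon)^2$ for large $n$. □

**Remark 4.2.** A restriction on the gain cannot be dropped. Without one, a single sweep could pack rounded values of the whole field into the digits of one channel. Part (b) covers, in particular, all blocks with Lipschitz constant at most $n^\theta$.

## 5 COMPARISONS

### 5.1 ATTENTION PATTERNS

A *parallel block* is a $C^1$ map whose output at a token depends only on the $d$ lines through that token. A sum of coordinate attentions followed by an MLP is an example.

**Corollary 5.1.** *Let $c$ and $\tau$ be as in Theorem 4.1.*

*(i) The conclusion of part (b) holds for networks of at most $3d-3$ parallel blocks.*

*(ii) Two Transformer blocks with full attention, bounded gain and embedding width $O(\log^2n)$ reach any fixed error $\epsilon>0$ for large $n$.*

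*Proof.* (i) Let $J$ be the Jacobian of a parallel block. Let $J^{(l)}$ retain its entries between tokens on a common line along axis $l$, and let $J^{(0)}$ retain those within single tokens. These are block-diagonal compressions, so their norms are at most $K$. Moreover,

$$J=J^{(1)}+\sum_{l\ge2}\big(J^{(l)}-J^{(0)}\big).$$

Hence $D\mathcal T(u)$ is a sum of $d^L$ linear axial networks of gain at most $2K$. All are too short to be chained. Eq. 5 and the rest of the proof follow.

(ii) Appendix C.3 constructs $V^R=\Phi^*M^R\Phi$. Apply Lemma B.1 to the two maps $M^R\Phi$ and $\operatorname{Re}\Phi^*$. □

Table 1: Blocks needed for vanishing error with stable networks of width $n^{o(1)}$.

| Pattern | $d=2$ | $d=3$ | General $d$ | Interactions per block |
|---|---|---|---|---|
| Full | at most 2 | at most 2 | at most 2 | $n^{2d}$ |
| Parallel | 4 | 7 | $3d-2$ | $d\,n^{d+1}$ |
| Tensorized | 4 | 7 | $3d-2$ | $n^{d+1}$ |

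Sequential coupling reaches the optimal depth with $d$ times fewer coordinate attentions than parallel coupling. Three cyclic sweeps always suffice, and two suffice only when $d=2$. The symmetric patterns XYX and XYZYX of dimensional splitting (Strang, 1968) fail.

The hypothesis of Anonymous (2026), read as a statement about stable approximation of waves, therefore depends on depth. For $2\le L\le3d-3$, tensorization raises the required width from polylogarithmic to polynomial. From $L=3d-2$ on, it retains polylogarithmic width and evaluates $n^{d-1}$ times fewer interactions per block.

### 5.2 RELATED WORKS

**Approximation by attention.** The universality theorems of Calvello et al. (2025) and Anonymous (2026) do not control width. Cheng et al. (2026) approximate operators that are assumed to have low axial rank in a chart. Pantea & Dieuleveut (2026) analyze axial attention in a regression model. Existing lower bounds include results for one layer (Sanford et al., 2023), for causal models (Chen et al., 2024), and for sparse attention under a complexity conjecture (Zaheer et al., 2020). These concern combinatorial tasks. We know of no earlier depth threshold for axial approximation of wave propagators.

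**Structured matrices.** For $d=2$, a linear sweep of width one is a Monarch matrix (Dao et al., 2022). Unitary blocks are controlled unitaries, whose products are studied by Chen & Yu (2015). Norm restrictions in circuit lower bounds go back to Morgenstern (1973).

**Wave packets.** Sparsity of propagators in packet frames is classical (Córdoba & Fefferman, 1978; Candès & Demanet, 2005; Cordero et al., 2009), and Lemma C.2 is a grid version of it. Routing one coordinate at a time is also standard (Leighton, 1992). Our upper bound combines the two and shows that congestion stays bounded.

**Averages along curves.** Suppose that two vector fields satisfy Hörmander's condition. Then two small sets, each a union of integral curves of one of the fields, have a much smaller intersection. Christ et al. (1999) obtain such $L^p$-improving estimates by iteration, and Tao & Wright (2003) find the sharp exponents up to endpoints. Proposition C.4 is an analogue for subspaces, and it borrows the idea of iteration. A subspace need not correspond to any set in phase space, so the classical estimates do not apply directly. We use the oscillatory integral method of Hörmander (1973) in their place.

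## 6 DISCUSSION

For waves in admissible media, the order of the axes decides whether a narrow stable network attains arbitrarily small error or no accuracy at all. The criterion is Eq. 3, and it is the same for every such medium.

The result has limits. First, we assume periodic analytic media and exclude a discrete set of times. Second, we do not quantify how the constants and the exponent $\theta$ depend on $\epsilon$. Third, the inputs contain frequencies proportional to $n$, so the lower bound says nothing about a fixed smooth family on ever finer grids. Finally, the construction stores the medium in the positional embedding and may use large weights inside a block. Whether training finds such a model remains open.

## A NOMENCLATURE

Table 2: Notation used in the proofs.

| Notation | Description |
|---|---|
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean, operator and Frobenius norms |
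| $\lesssim,\ O(\cdot)$ | Bounds independent of $n$, in operator norm for operators |
| $O(h^\infty)$ | $O(h^k)$ for every $k$ |
| $\{f,g\}=H_fg$ | $\partial_\eta f\cdot\partial_yg-\partial_yf\cdot\partial_\eta g$ |
| $e_\eta$ | Plane wave $e^{\mathrm iy\cdot\eta/h}$, for $\eta\in h\mathbb Z^d$ |
| $X_l$ | Multiplication by $e^{\mathrm iy_l}$ on the grid |
| $T_l$ | Shift by one grid step, $T_le_\eta=e^{2\pi\mathrm i\eta_l}e_\eta$ |
| $\Gamma$ | Phase space region $\mathbb T^d\times\{0<\lvert\eta\rvert<\beta\}$ |

## B METHOD DETAILS

We use pre-normalization blocks with a smooth nonpolynomial activation, as in Anonymous (2026). Call a kernel on pairs of tokens *simple* if it has the form

$$w(x)\,w'(y)\,\mathbf 1[b(x)=b'(y)]\,e^{2\pi\mathrm i\langle q(x),k(y)\rangle}. \tag{6}$$

Here $|w|,|w'|\lesssim1$, the labels $b,b'$ have $O(\log n)$ bits, and $q,k$ take values in $[0,1]^{O(\log n)}$. These functions of the tokens are otherwise arbitrary. A product of boundedly many simple kernels is simple.

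**Lemma B.1** (Transformer realization)**.** *Consider a linear network of bounded depth, width and gain. Suppose that, along the lines of each block, the kernel between any two channels is the real part of a sum of $O(1)$ simple kernels. Then a tensorized Transformer with the same schedule, bounded gain and embedding width $O(\log^2n)$ approximates the network to $o(1)$, uniformly on the input ball. The same holds for full attention, with the whole grid in place of a line.*

*Proof.* Take real and imaginary parts, and write $w'$ as a difference of positive functions. It then suffices to treat Eq. 6 with $w$ real, $w'>0$, and a cosine or sine in place of the exponential.

**Attention.** The number $\vartheta=\langle q,k\rangle$ lies in $[0,O(\log n)]$. On this interval, Taylor polynomials of degree $D=O(\log n)$ approximate $\cos2\pi\vartheta$ and $\sin2\pi\vartheta$ within $N^{-2}$. Replace $\vartheta$ in such a polynomial by $(e^{\delta\vartheta}-1)/\delta$, with $\delta$ small enough. This gives an approximation $\sum_{p=0}^D\alpha_pe^{p\delta\vartheta}$ with error $O(N^{-2})$.

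For each $p$, use one head whose value is the input channel and whose logit is

$$p\delta\langle q(x),k(y)\rangle-\omega\operatorname{Ham}(b(x),b'(y))+\log w'(y),$$

where $\operatorname{Ham}$ is Hamming distance. This is an inner product of vectors of dimension $O(\log n)$, which we store in the positional embedding. Let $o_p(x)$ be the head's output, written to a fresh channel. Its softmax denominator $Z_p(x)$ does not depend on the input. For large $\omega$, the sum

$$\sum_p\alpha_pw(x)Z_p(x)\,o_p(x) \tag{7}$$

has the required kernel up to $O(N^{-2})$ per entry. Its operator error is therefore $O(1/N)$.

**MLP.** Store the coefficients in Eq. 7 in the positional embedding. First and second difference quotients of the activation approximate $t$ and $t^2$ in $C^1$ on compact sets, using $O(1)$ neurons. Products follow by polarization. An MLP of width $O(\log n)$ can thus write Eq. 7 into a fresh data channel and subtract each $o_p$ from its own channel, with arbitrarily small $C^1$ error.

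**Normalization.** We adapt the reference channels of Anonymous (2026, Lemma C.6). Add constant channels $R_0,-R_0,0,1$, and read every normalized channel after subtracting the normalized zero channel. With a suitable LayerNorm scale, this returns the original channel times a scalar that tends to $1$ in $C^1$ on compact sets as $R_0\to\infty$.

If queries and keys are also normalized, replace a query $\mathsf q$ and a key $\mathsf k$ by $(R_1,-R_1,0,0,\mathsf q,-\mathsf q)$ and $(0,0,R_1,-R_1,\mathsf k,-\mathsf k)$. These have mean zero and inner product $2\langle\mathsf q,\mathsf k\rangle$, and the same limit applies. Choose the other weights first, then $R_1$, then $R_0$.

On input-dependent channels, each block is now $C^1$-close to a linear map that retains the old channels and appends the desired output. Its gain is therefore bounded. There are $O(\log n)$ heads of dimension $O(\log n)$, so embedding width $O(\log^2n)$ suffices. Inputs have norm at most $\sqrt N$, so the total error is $o(1)$. □

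## C ASSUMPTIONS AND PROOFS

### C.1 FUNCTIONAL SETTING

Give $\mathbb T^d$ total measure one. For $q\in C_c^\infty(\mathbb T^d\times\mathbb R^d)$, define $\operatorname{Op}(q)e_\eta=q(\cdot,\eta)e_\eta$. The operator $\sqrt A$ is pseudodifferential with principal symbol $c(y)|\eta|$ (Seeley, 1967). We use three standard facts (Zworski, 2012, Chapters 4, 10, 11, 14 and 15).

**Calculus.** The operators $\operatorname{Op}(q)$ are bounded uniformly in $h$. Also $\operatorname{Op}(q)\operatorname{Op}(q')=\operatorname{Op}(qq')+O(h)$ and $\operatorname{Op}(q)^*=\operatorname{Op}(\bar q)+O(h)$. Both formulas have full asymptotic expansions whose terms are local in the symbols.

**Egorov's theorem.** If $q$ is supported away from $\eta=0$, then $U^*\operatorname{Op}(q)U=\operatorname{Op}(q_h)+O(h^\infty)$. Here $q_h=q\circ\chi+O(h)$ in $C^\infty$, and $q_h$ has a full expansion supported in $\chi^{-1}(\operatorname{supp}q)$.

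**WKB approximation.** Let $\hat q$ be a self-adjoint operator of this class with real principal symbol $q$. Let $\Theta_0-x\cdot\eta$ be smooth, real, periodic and small in $C^2$, and let $b_0$ be bounded in $C^\infty$. For small $|t|$,

$$e^{\mathrm it\hat q/h}\big(b_0e^{\mathrm i\Theta_0/h}\big)=b\,e^{\mathrm i\Theta/h}+O_{L^2}(h^\infty),\qquad \partial_t\Theta=q(x,\partial_x\Theta),\quad\Theta|_{t=0}=\Theta_0 .$$

The amplitude $b$ is bounded in $C^\infty$ and supported on characteristics from $\operatorname{supp}b_0$. The operators $\operatorname{Op}(q')$ and their adjoints preserve this form, with the same phase and no larger support. These statements hold smoothly and uniformly in parameters.

**Grid operators.** For smooth $q$ on $\mathbb T^d\times(\mathbb R/\mathbb Z)^d$, with Fourier coefficients $q_{\alpha\alpha'}$, put $\operatorname{Op}_n(q)=\sum q_{\alpha\alpha'}X^\alpha T^{\alpha'}$. If $q$ is supported in $|\eta|<1/4$, then

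$$\operatorname{Op}(q)=I\operatorname{Op}_n(q)I^*+O(h^\infty),$$

because aliasing requires $|\alpha|\ge n/4$. Conservation of $c|\eta|$ shows that both $\Gamma$ and $\chi(\Gamma)$ lie in this range.

For $a\in C_c^\infty(\Gamma)$, define $V_a=I^*U\operatorname{Op}(a)I$. Then $V_a=V_aP$ and $V_a=U_n\operatorname{Op}_n(a)+O(h^\infty)$. Evaluating on plane waves gives a Riemann sum:

$$\|U_n-V_a\|_F^2\le\|IP-\operatorname{Op}(a)I\|_F^2=N\Big(\int_\Gamma|1-a|^2+o(1)\Big). \tag{8}$$

### C.2 GEOMETRY OF THE RAY FLOW

For a set $S$ of axes, let $\Psi_S(\rho)$ take its $l$th position and frequency from $\chi(\rho)$ if $l\in S$, and from $\rho$ otherwise. Let $\Gamma_0\subset\Gamma$ be the open set of points at which:

- **(G1)** for all $i,j$, the differentials of $y_i$, $x_j\circ\chi$ and their iterated Poisson brackets span the cotangent space;
- **(G2)** every $D\Psi_S$ is invertible.

Coordinates on the torus are understood through local lifts.

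**Lemma C.1** (Regular times)**.** *For $\tau$ outside a locally finite subset of $\mathbb R$, the set $\Gamma_0$ has full measure in $\Gamma$, and $\|G_n\|_F^2\gtrsim N$ for large $n$.*

*Proof.* Fix $i,j$ and let $g_\tau=x_j\circ\chi_\tau$. As $\tau\to0$, Hamilton's equations give, locally in $C^\infty$,

$$g_\tau\to y_j,\qquad \tau^{-1}\{g_\tau,y_i\}\to q:=c(y)\,\partial_{\eta_i}\partial_{\eta_j}|\eta| .$$

Let $\mathcal D(\rho)$ be the span of the differentials of the Lie algebra generated by $y_i,y_j,q$. We show that it has dimension $2d$ somewhere.

Work on the nonempty open set $O$ where $\dim\mathcal D$ is maximal and all $\eta_l\ne0$. Let $\mathcal F$ consist of the smooth functions on $O$ whose differentials lie in $\mathcal D$. Locally, these are the smooth functions of finitely many elements of the Lie algebra. Hence $\mathcal F$ is closed under brackets and smooth composition.

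On $O$ we have $q\ne0$. Since $\{\cdot,y_i\}=\partial_{\eta_i}$, the class $\mathcal F$ contains every Taylor coefficient at $t=0$ of

$$\partial_t\log|q(y,\eta+t\mathbf e_i)|=\frac{\mathbf 1[i\ne j]}{t+\eta_i}-\frac{3(t+\eta_i)}{t^2+2\eta_it+|\eta|^2}.$$

Let $v=(v_y,v_\eta)$ be a tangent vector annihilated by $\mathcal D(\rho)$. The derivative of this rational function along $v$ vanishes identically in $t$. The quadratic denominator has two distinct nonreal roots. The derivative would have a double pole at such a root unless $2t\,v(\eta_i)+v(|\eta|^2)$ vanished there. Thus $v(\eta_i)=v(|\eta|^2)=0$, which shows that $\eta_i,|\eta|^2\in\mathcal F$.

It follows that $\eta_j=\frac12\{|\eta|^2,y_j\}\in\mathcal F$, and then that $c=q/\partial_{\eta_i}\partial_{\eta_j}|\eta|\in\mathcal F$. Repeated brackets with $|\eta|^2$ give $(\eta\cdot\nabla)^kc\in\mathcal F$ for all $k$. By analyticity, every $v$ as above satisfies

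$$\nabla c(y+t\eta)\cdot(v_y+tv_\eta)=0\qquad(t\in\mathbb R).$$

Choose $\rho\in O$ with rationally independent $\eta_1,\dots,\eta_d$. Every half-line in direction $\eta$ is dense in $\mathbb T^d$. Dividing by $t$ and letting $t\to\infty$ gives $v_\eta\cdot\nabla c\equiv0$. The $i$th coordinate of $v_\eta$ is zero, so admissibility gives $v_\eta=0$. Then $v_y\cdot\nabla c\equiv0$ and $v(y_i)=0$, so $v_y=0$. Hence $\dim\mathcal D(\rho)=2d$.

Choose $2d$ iterated brackets of $y_i,y_j,q$ with independent differentials at $\rho$. The same brackets of $y_i,g_\tau,\{g_\tau,y_i\}$ have nonzero Jacobian determinant there for small $\tau\ne0$.

Now consider these determinants, the functions $\det D\Psi_S$, and $|e^{\mathrm ix_1\circ\chi_\tau}-e^{\mathrm ix_1\circ\chi_{-\tau}}|^2$. All are analytic in $(\tau,\rho)$ for $\eta\ne0$. None vanishes identically: $\Psi_S$ is the identity at $\tau=0$, and the last function is positive for small $\tau\neq0$ when $\eta_1\ne0$. For each function, the times at which it vanishes for all $\rho$ lie in the zero set of a nonzero analytic function of $\tau$. Exclude these times. Since $\mathbb T^d\times(\mathbb R^d\setminus0)$ is connected, each function is then nonzero for almost every $\rho$.

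Finally, take a nonzero $a\in C_c^\infty(\Gamma)$ whose support has disjoint images under $\chi_\tau$ and $\chi_{-\tau}$. Egorov's theorem gives $\operatorname{Op}(a)^*U^2\operatorname{Op}(a)=O(h)$. Therefore

$$\|G_n\operatorname{Op}_n(a)\|_F^2=\tfrac14\|(U+U^*)\operatorname{Op}(a)\|_F^2+o(N)=\tfrac12\|\operatorname{Op}(a)\|_F^2+o(N)\gtrsim N .$$

Since $\|\operatorname{Op}_n(a)\|\lesssim1$, the last claim follows. □

### C.3 SPARSE APPROXIMATION AND ROUTING

Let $m=\lfloor\sqrt n\rfloor$ and $\phi(t)=\cos(\pi t/2)\mathbf 1[|t|\le1]$. For $0\le p<m$ and $0\le k<3m$, define on $\mathbb Z/n\mathbb Z$

$$\psi_{p,k}(t)=(3m)^{-1/2}\phi(mt/n-p)\,e^{2\pi\mathrm ikt/(3m)}, \tag{9}$$

using the representative $t$ nearest to $pn/m$. The center of this packet is $(2\pi p/m,\,k/(3m))$. The squared windows sum to one, and for large $n$ each occupies fewer than $3m-1$ consecutive points. By Parseval's identity, the map to packet coefficients is an isometry.

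Taking tensor products gives packets $\psi_\nu$, indexed by $\nu=(\nu_1,\dots,\nu_d)$, with centers $\rho_\nu\in\mathbb T^d\times(\mathbb R/\mathbb Z)^d$. Write $\Phi$ for the coefficient isometry. There are $O(N)$ packets, and a ball of radius $R/m$ contains $O(R^{2d})$ centers when $R\ge1$.

Fix $a\in C_c^\infty(\Gamma_0)$ and put $M=\Phi V_a\Phi^*$. Let $M^R$ retain the entries $(\mu,\nu)$ with $\rho_\nu\in\operatorname{supp}a$ and $\operatorname{dist}(\rho_\mu,\chi(\rho_\nu))\le R/m$. Set $V^R=\Phi^*M^R\Phi$.

**Lemma C.2** (Sparse approximation)**.** $\|V_a-V^R\|_F^2\lesssim N(R^{-2}+m^{-2})$*, uniformly in $R\ge1$.*

*Proof.* Let $Z$ be $X_l$ or $T_l$, with symbol $z=e^{\mathrm iy_l}$ or $e^{2\pi\mathrm i\eta_l}$. Then

$$\Phi Z=\operatorname{diag}(z(\rho_\nu))\,\Phi+O(1/m). \tag{10}$$

For $X_l$, this holds because $z$ varies by $O(1/m)$ on a window. For $T_l$, it holds because a shift changes each window by $O(1/m)$. In both cases we apply Parseval's identity on each window and use bounded overlap.

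The operators $Z$ and $\operatorname{diag}(z(\rho_\nu))$ are unitary. So Eq. 10 extends to inverses and monomials, with a constant linear in the degree. Taking adjoints and summing Fourier series gives, for every smooth $q$,

$$\operatorname{Op}_n(q)\psi_\nu=q(\rho_\nu)\psi_\nu+O(1/m). \tag{11}$$

In particular, columns of $M$ with $\rho_\nu\notin\operatorname{supp}a$ have norm $O(1/m)$.

Take $\zeta\in C_c^\infty(\chi(\Gamma))$ equal to $1$ near $\chi(\operatorname{supp}a)$. The calculus and Egorov's theorem give

$$ZV_a=\operatorname{Op}_n(z\zeta)V_a+O(h)=V_a\operatorname{Op}_n((z\zeta)\circ\chi)+O(h).$$

For $\rho_\nu\in\operatorname{supp}a$, Eq. 11 then yields $(Z-z(\chi(\rho_\nu)))V_a\psi_\nu=O(1/m)$. Apply $\Phi$, use Eq. 10, and sum the squared norms over the $2d$ choices of $Z$:

$$\sum_\mu\operatorname{dist}(\rho_\mu,\chi(\rho_\nu))^2\,|M_{\mu\nu}|^2\lesssim m^{-2}.$$

The discarded part of this column has squared norm $O(R^{-2})$. Sum over columns and use $V_a=\Phi^*M\Phi$. □

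**Lemma C.3** (Routing)**.** *For fixed $R$ and any chained schedule, $\operatorname{Re}V^R$ is a linear axial network with that schedule, of bounded width and gain. Its blocks satisfy the kernel hypothesis of Lemma B.1. So do $M^R\Phi$ and $\operatorname{Re}\Phi^*$, on the whole grid.*

*Proof.* Represent a complex channel by two real channels. Store the one-dimensional coefficient $(p,k)$ at $\operatorname{site}(p,k)=pm+\lfloor k/3\rfloor$, in channel $k\bmod3$. Packets at the same site have centers within $O(1/m)$.

**Analysis.** In the first segment of Eq. 3, apply the one-dimensional transform at the first occurrence of each axis. This computes $\Phi u$ in $3^d$ complex channels.

**Transport.** Within block $t_0$, make one copy of coefficient $\nu$ for each retained pair $(\mu,\nu)$. At the first occurrence of axis $l$ in the second segment, move that copy from $\operatorname{site}(\nu_l)$ to $\operatorname{site}(\mu_l)$ along axis $l$.

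Suppose that the axes in $S$ have been processed, and that the copies for $(\mu,\nu)$ and $(\mu',\nu')$ occupy the same token. Then $\Psi_S(\rho_\nu)$ and $\Psi_S(\rho_{\nu'})$ are within $O(R/m)$. By (G2) and compactness, $\operatorname{supp}a$ is covered by finitely many sets on which $\Psi_S$ is bi-Lipschitz. Thus $O(R^{2d})$ indices $\nu$ occur at one token, each with $O(R^{2d})$ indices $\mu$. Hence $O(R^{4d})$ channels suffice, and every move is a partial permutation.

**Synthesis.** Within block $t_1$, after any move, multiply each copy by $M_{\mu\nu}$ and add the copies with the same $\mu$. These operations are pointwise. Apply $\Phi^*$ one axis at a time in the third segment, and take the real part. Unused blocks are identities. All operations have bounded norm.

**Kernels.** A grid point lies in at most two windows. If $k=\sum_e2^ek_e$ in binary, then

$$kt/(3m)\equiv\sum_ek_e\operatorname{frac}\big(2^et/(3m)\big)\pmod 1 .$$

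Consequently, for any assignment of one packet to each token, Eq. 9 and its conjugate are sums of two simple kernels, with the window index as label. A move has a simple kernel between each pair of channels, with token names as labels.

In every block before $t_1$, each output combines $O(1)$ input values or packet coefficients. From block $t_1$ on, the transposed statement holds. This proves the claim for the axial blocks. The same reasoning applies to $M^R\Phi$ and $\Phi^*$, since $d$-dimensional packets are products of one-dimensional ones. □

### C.4 EXPANSION OF INVARIANT SUBSPACES

**Proposition C.4** (Subspace expansion)**.** *For every $a\in C_c^\infty(\Gamma_0)$ there is $\gamma>0$ with the following property. If $\Pi,\Pi'$ are orthogonal projections on $\mathbb C^\Lambda$ of rank at most $r$ that commute with $X_i$ and $X_j$, respectively, then*

$$\|\Pi'V_a\Pi\|_F^2\lesssim r\,(r/N)^\gamma .$$

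*The implied constant does not depend on $r,\Pi,\Pi'$.*

*Proof.* We may assume that $n$ is large and $1\le r\le N$. By a finite partition of unity, it suffices to treat symbols supported in a sufficiently small neighborhood of a given $\rho_*\in\Gamma_0$. Write $V=V_a$, $f=y_i$ and $g=x_j\circ\chi$.

**Step 1: alternating flows are rarely degenerate.** Put $f_k=g$ for odd $k$ and $f_k=f$ for even $k$. For small $s\in\mathbb R^\ell$, define

$$\rho^0=\rho,\qquad\rho^k=\exp(-s_kH_{f_k})\rho^{k-1},\qquad F_k(s,\rho)=f_k(\rho^{k-1}).$$

Let $F=(F_1,\dots,F_\ell)$ and $\sigma(s,\rho)=\min_{|v|=1}|\partial_\rho F(s,\rho)v|$. We claim that there are an even $\ell$, a number $\delta_0>0$ and a closed ball $B$ around $\rho_*$ such that

$$\operatorname{meas}\{s\in[-\delta_0,\delta_0]^\ell:\ \min_{\rho\in B}\sigma(s,\rho)\le\lambda\}\lesssim\lambda\qquad(\lambda>0). \tag{12}$$

The flows are symplectic, so $\partial_\rho\rho^\ell$ sends the Hamilton field of $F_k(s,\cdot)$ to $-\partial_{s_k}\rho^\ell$. Hence $\sigma>0$ exactly when $s\mapsto\rho^\ell$ is a submersion.

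By (G1), $H_f$ and $H_g$ satisfy Hörmander's condition near $\rho_*$. We use the local form of the Chow–Rashevskii theorem (Agrachev et al., 2020, Section 3.2). It states that some composition of $2d$ of their flows, applied to $\rho_*$, has full rank as a function of the times, at arbitrarily small times. Inserting zero times makes this composition alternating, of length $\ell_0=4d$.

For this length, let $\Delta(s,\rho)=\det(\partial_\rho F^\top\partial_\rho F)$. The analytic function $\Delta(\cdot,\rho_*)$ is not identically zero, and it vanishes at $s=0$. So it has a nonzero directional derivative of some order $r_0\ge1$ at $0$. This derivative stays bounded away from zero on a small cube times a ball $B_1$ around $\rho_*$.

A function on an interval whose $r_0$th derivative has modulus at least one has modulus at most $\lambda$ on a set of measure $O(\lambda^{1/r_0})$ (Carbery et al., 1999). By Fubini's theorem, on our cube,

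$$\operatorname{meas}\{s:\Delta(s,\rho)\le\lambda\}\lesssim\lambda^{1/r_0}\qquad\text{uniformly for }\rho\in B_1. \tag{13}$$

Now take $\ell=(2d+1)r_0\ell_0$, and divide $s$ into consecutive groups $s^{(p)}$ of length $\ell_0$. Choose $B$ and $\delta_0$ so small that all trajectories from $B$ remain in the interior of $B_1$. The intermediate flow maps have bounded derivatives and inverses. Thus $\sigma(s,\rho)\lesssim\lambda\le1$ implies $\Delta(s^{(p)},\rho^{(p-1)\ell_0})\lesssim\lambda$ for every $p$.

For fixed $\rho$, apply Eq. 13 to the groups from last to first. The set of such $s$ has measure $O(\lambda^{2d+1})$. Since $\sigma$ is Lipschitz, a union bound over a $\lambda$-net of $B$ with $O(\lambda^{-2d})$ points proves Eq. 12.

**Step 2: an oscillatory representation.** For small $\delta<\delta_0/2$ and $s\in\Sigma:=h\mathbb Z^\ell\cap[-\delta,\delta]^\ell$, put

$$W(s)=\big(X_i^{s_\ell/h}V^*X_j^{s_{\ell-1}/h}V\big)\cdots\big(X_i^{s_2/h}V^*X_j^{s_1/h}V\big).$$

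Choose real symbols $\tilde y\in C_c^\infty(\Gamma)$ and $\tilde x\in C_c^\infty(\chi(\Gamma))$ that equal $y_i$ on $B_1$ and $x_j$ on $\chi(B_1)$. Let $\hat f$ and $\hat g$ be the self-adjoint parts of $\operatorname{Op}(\tilde y)$ and $U^*\operatorname{Op}(\tilde x)U$. By Egorov's theorem, their principal symbols on $B_1$ are $f$ and $g$. If $\delta$ and $\operatorname{supp}a$ are small enough, then

$$IW(s)I^*=\prod_{p=\ell/2}^{1}e^{\mathrm is_{2p}\hat f/h}\operatorname{Op}(a)^*e^{\mathrm is_{2p-1}\hat g/h}\operatorname{Op}(a)+O(h^\infty). \tag{14}$$

Indeed, $\delta<1/4$ prevents aliasing. Each modulation acts on functions that remain microlocalized where the cutoff symbol equals the coordinate. Duhamel's formula therefore permits its replacement with error $O(h^\infty)$.

The product in Eq. 14 is defined for all real $s\in[-2\delta,2\delta]^\ell$. Applying the WKB approximation to each factor shows that, up to $O(h^\infty)$, it maps $e_\eta$ to

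$$b(s,z)\,e^{\mathrm i\Theta(s,z)/h},\qquad z=(x,\eta),\qquad\Theta(0,z)=x\cdot\eta .$$

All derivatives of $b$ are bounded, and its $z$-support lies within $O(\delta)$ of $\operatorname{supp}a$.

Differentiating a Hamilton–Jacobi equation in a parameter shows that the corresponding derivative of the phase is constant along characteristics. Applied to $\eta$, this identifies the initial point of the trajectory as $\rho(s,z)=(\partial_\eta\Theta,\eta)$. Applied to $s_k$ in the stages after the $k$th, it gives

$$\partial_s\Theta(s,z)=F(s,\rho(s,z)),\qquad\partial_z\rho=\mathrm{Id}+O(\delta). \tag{15}$$

We shrink $\delta$ and $\operatorname{supp}a$ so that $\rho(s,z)\in B$ and $|\partial_z\rho\,v|\ge|v|/2$, for all $s$ and for all $z$ near the supports of the amplitudes.

**Step 3: matrix elements are small on average.** Let $h^{1/6}\le\lambda\le1$. Tile $[-\delta,\delta]^\ell$ by cubes $Q$, and the $z$-region by cubes $Q'$, with sides comparable to $\kappa\lambda$ for a small constant $\kappa$. Call $Q$ *good* if it contains a point $s$ with $\min_B\sigma(s,\cdot)\ge\lambda$. By Eq. 12, the other cubes contain $O(\lambda h^{-\ell})$ points of $\Sigma$. We claim that for all unit vectors $u,v$,

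$$h^\ell\sum_{s\in\Sigma\text{ in good cubes}}|\langle v,W(s)u\rangle|^2\lesssim h^d\lambda^{-6d}. \tag{16}$$

Let $dz$ be the measure on $\mathbb T^d$ times counting measure on $h\mathbb Z^d$. Write $Iu=\sum u_\eta e_\eta$ and $w(z)=\overline{Iv(x)}\,u_\eta$. Then $\|w\|_{L^2(dz)}=1$ and

$$\langle v,W(s)u\rangle=\int w\,b\,e^{\mathrm i\Theta/h}\,dz+O(h^\infty).$$

Fix a good $Q$ and any $Q'$. By Eq. 15, the matrix $\partial_z\partial_s\Theta$ has least singular value at least $\lambda/2$ at some point of $Q\times Q'$. For small $\kappa$, it differs from its value there by at most $\lambda/4$ throughout $2Q\times Q'$. Hence, for $z,z'\in Q'$, the function $\varphi(s)=\Theta(s,z)-\Theta(s,z')$ satisfies on $2Q$

$$\tfrac\lambda4|z-z'|\le|\nabla\varphi|\le1,\qquad|\partial^\alpha\varphi|\lesssim|z-z'|\quad(|\alpha|\ge1).$$

Take a smooth $\omega\ge\mathbf 1_Q$ supported in $2Q$, with $|\partial^\alpha\omega|\lesssim\lambda^{-|\alpha|}$. Put $b_1(s)=\omega(s)b(s,z)\overline{b(s,z')}$. Poisson summation gives

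$$\mathcal K(z,z'):=h^\ell\sum_{s\in h\mathbb Z^\ell}b_1e^{\mathrm i\varphi/h}=\sum_{k\in\mathbb Z^\ell}\int b_1\,e^{\mathrm i(\varphi+2\pi k\cdot s)/h}\,ds .$$

Each integration by parts gains a factor $h/(\lambda^2|z-z'|)$ when $k=0$. When $k\ne0$, the phase has gradient at least $|k|$, and the gain is $h/(\lambda|k|)$. Since $h/\lambda\lesssim(1+\lambda^2|z-z'|/h)^{-1}$, repeated integration by parts yields

$$|\mathcal K(z,z')|\lesssim\lambda^\ell\big(1+\lambda^2|z-z'|/h\big)^{-2d-1}.$$

A ball of radius $t\ge h$ has $dz$-measure $O(t^{2d}h^{-d})$. Schur's test therefore gives

$$h^\ell\sum_{s\in\Sigma\cap Q}\Big|\int_{Q'}w\,b\,e^{\mathrm i\Theta/h}dz\Big|^2\lesssim\lambda^\ell h^d\lambda^{-4d}\|w\|^2_{L^2(Q')}.$$

Apply Cauchy–Schwarz over the $O(\lambda^{-2d})$ cubes $Q'$, and sum over the $O(\lambda^{-\ell})$ good cubes $Q$. This proves Eq. 16.

Now sum Eq. 16 over pairs of vectors from an orthonormal basis of the range of $\Pi$. On the remaining cubes, use $\|\Pi W(s)\Pi\|_F^2\lesssim r$. With $\lambda=(r/N)^{1/(6d+1)}\ge h^{1/6}$, we obtain

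$$h^\ell\sum_{s\in\Sigma}\|\Pi W(s)\Pi\|_F^2\lesssim r\lambda+r^2h^d\lambda^{-6d}=2r\lambda. \tag{17}$$

**Step 4: averaging.** Give matrices the Frobenius inner product. Let $\mathcal E_l(Y)$ be the average of $X_l^kYX_l^{-k}$ over integers $|k|\le\delta n/2$. This map is self-adjoint, and $\mathcal E_i\Pi=\Pi$, $\mathcal E_j\Pi'=\Pi'$. Put $\mathcal B(Y)=\mathcal E_j(V\mathcal E_i(Y)V^*)$. Then

$$\|\Pi'V\Pi\|_F^2=\langle\Pi',\mathcal B\Pi\rangle\le r^{1/2}\langle\Pi,\mathcal B^*\mathcal B\Pi\rangle^{1/2}.$$

Hölder's inequality for the spectral measure of $\mathcal B^*\mathcal B$ gives

$$\langle\Pi,\mathcal B^*\mathcal B\Pi\rangle\le r^{1-2/\ell}\big\langle\Pi,(\mathcal B^*\mathcal B)^{\ell/2}\Pi\big\rangle^{2/\ell}.$$

Each $\mathcal E_l^2$ averages over $|k|\le\delta n$ with weights $O(h)$. Expand the last inner product, using $\mathcal E_i\Pi=\Pi$ at both ends. It is an average of $\|\Pi W(s)\Pi\|_F^2$ over $s\in\Sigma$, with weights $O(h^\ell)$. By Eq. 17, it is $O(r\lambda)$. Hence $\|\Pi'V\Pi\|_F^2\lesssim r\lambda^{1/\ell}$, which proves the proposition with $\gamma=1/(\ell(6d+1))$. □

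### C.5 CORRELATION BOUND

**Lemma C.5** (Unchained schedules)**.** *Let $a$ and $\gamma$ be as in Proposition C.4. If $J$ is a linear axial network with $L$ blocks, width at most $C$ and gain at most $K$, whose schedule is not chained, then*

$$|\operatorname{tr}(V_a^*J)|\lesssim NK^LC\,(C/n)^{\gamma/2}.$$

*Proof.* We first cut the schedule into three incomplete segments, allowing empty ones. This is immediate if the whole schedule is incomplete. Otherwise, let $t_0$ end the shortest complete prefix and let $t_1$ begin the shortest complete suffix. If $t_1<t_0$, cut just before $t_0$. If $t_0\le t_1$, cut just before $t_0$ and just after $t_1$. The middle segment is then incomplete, because the schedule is not chained.

Write $J=J_3J_2J_1$ accordingly, where $J_1,J_2,J_3$ omit axes $i,l,j$, respectively. Each factor commutes with multiplication by functions of its omitted coordinate, applied to all channels.

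Let $E_1,\dots,E_n$ be the projections onto the grid hyperplanes perpendicular to axis $l$. Each has rank at most $r=Cn^{d-1}$. Since $J_2$ commutes with them,

$$J=\sum_{t=1}^nJ^{[t]},\qquad J^{[t]}=(J_3E_t)\,J_2\,(E_tJ_1).$$

Let $\Pi_t$ and $\Pi_t'$ project onto the complex ranges of $(E_tJ_1)^*$ and $J_3E_t$. These ranges have dimension at most $r$. They are invariant under the unitaries $X_i$ and $X_j$, respectively, so the projections commute with those unitaries.

Moreover, $J^{[t]}=\Pi_t'J^{[t]}\Pi_t$ and $\|J^{[t]}\|_F\le K^L\sqrt r$. Proposition C.4 gives

$$|\operatorname{tr}(V_a^*J^{[t]})|\le\|\Pi_t'V_a\Pi_t\|_F\,\|J^{[t]}\|_F\lesssim K^Lr\,(r/N)^{\gamma/2}.$$

Sum over $t$, using $nr=CN$ and $r/N=C/n$. □
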